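# Lower Bounds for Krylov Methods on Half-Preconditioned Normal Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real $m\times n$ matrix $A$ of full column rank, an effective preconditioner makes the half-preconditioned normal equations about as well conditioned as $A$. We show that, for triangular preconditioners, this does not improve the worst-case convergence of Krylov methods such as GMRES, and can make it much worse. Our results assume exact iterations and a zero initial guess.

The main result concerns the ideal preconditioner, the QR factor of $A$ with positive diagonal. If $n\to\infty$ and $\limsup\kappa(A)\le\kappa$ for a fixed $\kappa>1$, the worst-case number of GMRES iterations is $(\varphi(\kappa)+o(1))n$, where $\varphi$ solves an extremal problem for subharmonic functions. The fraction $\varphi(\kappa)$ has order $e^{-\pi^2/\ln\kappa}/\ln\kappa$ as $\kappa\to1$, and $1-\varphi(\kappa)\sim4/\kappa$ as $\kappa\to\infty$. For a randomized preconditioner with positive diagonal, computed from $3n$ sampled rows, we construct well-conditioned problems that require $\Omega(n^{1/3}/\ln n)$ iterations.

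**MSC codes.** 65F10, 65F20, 65F08, 31A15

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n$, let $b\in\mathbb R^m$, and let $x_*$ minimize $\|Ax-b\|_2$. The normal equations $A^TAx=A^Tb$ have condition number $\kappa(A)^2$. Ipsen [10] and Garrison and Ipsen [4] avoid the square with a nonsingular preconditioner $R_s$, chosen so that $A_p\equiv AR_s^{-1}$ is well conditioned. Their $R_s$ is the triangular QR factor of a random sketch of $A$, which [4] computes in lower precision.

**Half-preconditioned normal equations (HPNE).** Applying $R_s$ on one side gives

$$A_p^TA\,x=A_p^Tb. \tag{1.1}$$

The coefficient matrix is in general nonsymmetric, and its condition number is at most $\kappa(A_p)\kappa(A)$. For well-conditioned $A_p$, the perturbation bound [4, Theorem 4.2] resembles that of the least squares problem.

**Iterative solution.** One of the options for (1.1) listed in [4] is an iterative solver. Iterative solution also motivates Wathen's not-normal equations [20], which include (1.1). One might hope that removing the square from the condition number reduces the number of iterations. We determine how far the conditioning results of [4] can be extended in this direction. The perturbation bounds themselves are not affected.

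### 1.1. Contributions and Overview

All bounds concern the worst case, exact iterations, and a zero initial guess. They apply to the Krylov spaces of (1.1), and do not cover iterates built from products with $(A_p^TA)^T$.

1. There is a problem on which, for $n/2$ steps, no upper triangular preconditioner improves on the classical error bound for the unpreconditioned normal equations by more than a factor $2\sqrt2$ (Theorem 3.1).

2. For the ideal preconditioner, the QR factor with positive diagonal, we determine the worst-case number of GMRES iterations to leading order as $n\to\infty$. At limiting condition number $\kappa>1$, GMRES can make no progress for $(\varphi(\kappa)-o(1))n$ steps. After any larger fraction of $n$ steps, the residual is exponentially small (Theorems 4.2 and 4.6). We find the order of $\varphi(\kappa)$ near $\kappa=1$ and its asymptotics for large $\kappa$ (Theorem 4.7).

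3. For the same preconditioner and every $n\ge2$, the smallest $\kappa(A)$ that permits $n-1$ steps without progress lies between $n$ and $27n$ (Corollary 4.4).

4. For a subsampled trigonometric sketch with $d$ rows, and a preconditioner with positive diagonal, a constant multiple of $\min\{n,d^{1/3}/\ln d\}$ steps can be necessary with high probability. This holds under any fixed bound $\kappa>1$ on $\kappa(A)$, and it survives small perturbations of the preconditioner (Corollary 5.2).

**Overview.** Section 2 discusses existing work. We then treat arbitrary triangular preconditioners (Section 3), the ideal preconditioner (Section 4), and randomized preconditioners in lower precision (Section 5).

### 1.2. Notation

The two-norm is $\|\cdot\|$, and $\kappa(A)\equiv\|A\|\|A^\dagger\|$. In the thin QR factorization $A=QR$, the diagonal of $R$ is positive. If $R_s$ is upper triangular, so is $W\equiv RR_s^{-1}$, and (1.1) reads

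$$Mx=r_0,\qquad M\equiv W^TR,\qquad r_0\equiv W^TQ^Tb. \tag{1.2}$$

The Krylov spaces are $\mathcal K_k\equiv\operatorname{span}\{r_0,Mr_0,\dots,M^{k-1}r_0\}$, with $\mathcal K_0=\{0\}$. For each $x\in\mathcal K_k$ there is a polynomial $p$ with

$$x_*-x=p(M)x_*,\qquad \deg p\le k,\qquad p(0)=1. \tag{1.3}$$

GMRES [16] minimizes $\|r_0-Mx\|$ over $\mathcal K_k$. Its residual $r_k$ is orthogonal to $M\mathcal K_k$. GMRES *stagnates for $k$ steps* if $r_k=r_0\ne0$. For $r_0\neq0$, this is equivalent to $r_0^TM^jr_0=0$ for $1\le j\le k$.

Our benchmark is the Chebyshev bound.

**Lemma 1.1** (see [6, Section 3.1]). *If $M$ is symmetric positive definite with condition number $K$, then for each $k$ there is a polynomial $p$ with $\deg p\le k$, $p(0)=1$, and*
$$\|p(M)\|\le2\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^k.$$

Hence the unpreconditioned normal equations reach any fixed accuracy in $O(\kappa(A))$ steps, regardless of $n$.

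## 2. Existing Work

Hayami, Yin and Ito [8] apply GMRES to least squares problems through systems $BAx=Bb$. The HPNE correspond to $B=A_p^T$. Wathen [20] obtains the left factor from an LU factorization of $A$, which without column interchanges amounts to $R_s=U$. The stability of iterative methods for preconditioned normal equations is studied in [3].

Neither the condition number nor the eigenvalues alone limit the stagnation of GMRES. The cyclic shift has condition number 1 and permits $n-1$ steps of stagnation [12]. Greenbaum, Pták and Strakoš [7] show that every nonincreasing residual curve is compatible with every set of nonzero eigenvalues, but they do not control the condition number. Complete stagnation is characterized in [21].

The ideal HPNE impose both restrictions at once, since the eigenvalues are positive and the condition number equals $\kappa(A)$. Section 4 determines how much stagnation is then possible. We know of no earlier sharp result under these two restrictions.

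Several tools come from earlier work. Potential theory with $k$ proportional to $n$ is used for conjugate gradients by Beckermann and Kuijlaars [1], and related weighted approximation problems appear in [14]. The space in Lemma 4.3 is a standard weighted shift space [18], and passing to a quotient follows the operator models of Sarason [17]. The support argument in Section 3 is familiar from convex optimization [13]. The logarithmic bounds for triangular truncation and Cholesky factors in Section 5 go back to [11] and [2].

## 3. Arbitrary Triangular Preconditioners

We present a single problem that is hard for all triangular preconditioners.

**Theorem 3.1.** *Let $\kappa>1$ and $m\ge n$. There are $A\in\mathbb R^{m\times n}$ with $\kappa(A)\le\kappa$, and $b=Ax_*\neq0$, such that for every nonsingular upper triangular $R_s$, every $k<n$, and every $x\in\mathcal K_k$,*
$$\frac{\|x-x_*\|}{\|x_*\|}\ge\sqrt{1-\frac kn}\,\left(\frac{\kappa-1}{\kappa+1}\right)^k.$$

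*Proof.* Set $\rho\equiv(\kappa-1)/(\kappa+1)$. Let $R$ be upper bidiagonal with diagonal $1$ and superdiagonal $-\rho$, so that $\kappa(R)\le(1+\rho)/(1-\rho)=\kappa$. Choose any $Q$ with orthonormal columns, and let $A=QR$ and $b=Qe_n$. Then $x_*=(\rho^{n-1},\dots,\rho,1)^T$.

Let $\mathcal E_j$ be the span of the last $j$ coordinate vectors. The lower triangular matrix $W^T$ maps $\mathcal E_j$ into itself, and $R$ maps $\mathcal E_j$ into $\mathcal E_{j+1}$. Since $r_0=W^Te_n\in\mathcal E_1$, we have $\mathcal K_k\subseteq\mathcal E_k$. Therefore
$$\|x-x_*\|^2\ge\rho^{2k}\sum_{j=0}^{n-k-1}\rho^{2j}\ge\rho^{2k}\,\frac{n-k}{n}\,\|x_*\|^2.\qquad\square$$

For $k\le n/2$, Lemma 1.1 shows that $R_s=I$ already attains this bound within a factor $2\sqrt2$. Triangularity is essential. The symmetric preconditioner $R_s=(A^TA)^{1/2}$ gives $M=(A^TA)^{1/2}$, for which $O(\sqrt{\kappa(A)})$ steps suffice.

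## 4. The Ideal Preconditioner

We bound the number of GMRES iterations from above (Section 4.1), construct stagnating problems (Section 4.2), show that they attain the bound (Section 4.3), and estimate its size (Section 4.4).

Throughout this section $R_s=R$, so that $\kappa(A_p)=1$ and $M=R$. Such a system could be solved by back substitution. Its role here is that of the limit approached by increasingly accurate preconditioners. By the real Schur decomposition, the results also describe GMRES on the class of all real matrices with positive eigenvalues.

We use standard facts about subharmonic functions [15], with $\infty$ regarded as a point of the Riemann sphere.

### 4.1. An upper bound on the number of iterations

**Definition 4.1.** Let $\kappa>1$. A function $h$ is *admissible* if:

- it is nonnegative and subharmonic on $\{|w|>\rho\}\cup\{\infty\}$ for some $\rho<1$;
- it is harmonic near the closed annulus $1\le|w|\le\kappa$ and near $\infty$;
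- $h(\infty)=1$.

Define
$$\varphi(\kappa)\equiv\inf_{h\text{ admissible}}\ \max_{1\le\lambda\le\kappa}h(\lambda).$$

The constant $1$ is admissible, so $\varphi(\kappa)\le1$. Theorem 4.7, whose proof uses only this definition, shows that $\varphi(\kappa)>0$.

For a compactly supported probability measure $\omega$ on $\mathbb C$, write
$$U_\omega(w)\equiv-\int\ln|1-z/w|\,d\omega(z)\quad(w\ne0),\qquad U_\omega(\infty)=0.$$

**Theorem 4.2.** *For $\kappa>1$ and $\eta>0$ there are $\kappa'>\kappa$ and $c,C>0$ with the following property. If $\kappa(A)\le\kappa'$ and $R_s=R$, then for all $n$, $k$ and $b$,*
$$\|r_k\|\le C\exp\!\big(-c\,[\,k-(\varphi(\kappa)+\eta)n\,]\big)\,\|r_0\|.$$

*Proof.* Abbreviate $\varphi=\varphi(\kappa)$. Choose an admissible $h$ and $\kappa'>\kappa$ such that $h$ is harmonic near $1\le|w|\le\kappa'$, and $h\le\varphi+\eta$ on $[1,\kappa']$.

We first express $h$ as a potential. Take $\rho_1<\rho_2<1$ so close to $1$ that $h$ is harmonic near $\rho_1\le|w|\le1$. Choose $B>0$ such that $B\ln(\rho_2/\rho_1)$ exceeds $h$ on $|w|=\rho_1$. Replace $h$ by
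$$\max\{h(w),\,B\ln(\rho_2/|w|)\}\ \text{ for }|w|>\rho_1,\qquad B\ln(\rho_2/|w|)\ \text{ for }0<|w|\le\rho_1.$$
The new $h$ is nonnegative and subharmonic away from $0$, and is unchanged for $|w|\ge\rho_2$.

The function $h(w)+B\ln|w|$ is constant near $0$, hence subharmonic on $\mathbb C$. At infinity it equals $B\ln|w|+1+o(1)$. The Riesz decomposition and Liouville's theorem give
$$h=1-BU_\omega,$$
where $\omega$ is a probability measure whose compact support avoids $1\le|z|\le\kappa'$. Consequently,

$$U_\omega\le\frac1B\ \text{ on }\mathbb C\setminus\{0\},\qquad U_\omega\ge\frac{1-\varphi-\eta}{B}\ \text{ on }[1,\kappa']. \tag{4.1}$$

Now assume $r_k\ne0$. Scale so that $\|r_0\|=1$ and the singular values of $R$ lie in $[1,\kappa']$. The eigenvalues $\lambda_i$ of $R$ lie in the same interval. The vector $y\equiv r_k/\|r_k\|^2$ satisfies $y^Tr_0=1$, and $y^TR^jr_0=0$ for $1\le j\le k$. Define

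$$\psi(z)\equiv y^T(I-zR^{-1})^{-1}r_0. \tag{4.2}$$

Then $\psi(0)=1$. For $|z|>\kappa'$,
$$\psi(z)=-\sum_{j\ge1}z^{-j}\,y^TR^jr_0=O(z^{-k-1}).$$
Hence, with nonzero complex numbers $\zeta_j$,

$$\psi(z)=\frac{\prod_{j=1}^{q}(1-z/\zeta_j)}{\prod_{i=1}^n(1-z/\lambda_i)},\qquad q\le n-k-1. \tag{4.3}$$

Neumann series bound $\|(I-zR^{-1})^{-1}\|$ by $1/(1-|z|)$ for $|z|<1$, and by $\kappa'/(|z|-\kappa')$ for $|z|>\kappa'$. Thus $|\psi|\le C/\|r_k\|$ on the support of $\omega$, where $C$ depends only on $\omega$ and $\kappa'$. Integrate $\ln|\psi|$ and apply (4.1):
$$\ln\frac C{\|r_k\|}\ge\sum_iU_\omega(\lambda_i)-\sum_jU_\omega(\zeta_j)\ge\frac{n(1-\varphi-\eta)-(n-k)}B.$$
This is the claim with $c=1/B$. $\square$

### 4.2. From rational functions to stagnating problems

The preceding proof associates a rational function with a GMRES residual. The next lemma goes in the opposite direction. Its second part is needed in Section 5.

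**Lemma 4.3.** *Let $0<\alpha<\beta$ and $k\ge0$. Let $\psi$ be a real rational function with at most $n$ poles, counted with multiplicity, all in the interval $(\alpha,\beta)$. Assume $\psi(0)=1$ and $\psi(z)=O(z^{-k-1})$ at infinity, and define $\epsilon\ge0$ by*
$$\epsilon^2\equiv\max_{|z|=\alpha}|1-\psi(z)|^2+\max_{|z|=\beta}|\psi(z)|^2.$$
*Then there are upper triangular $R,R_0\in\mathbb R^{n\times n}$ with positive diagonals, and nonzero $r_0,v\in\mathbb R^n$, such that:*

1. *$\kappa(R)\le(\beta/\alpha)\big(\epsilon+\sqrt{1+\epsilon^2}\big)^2$, and $r_0^TR^jr_0=0$ for $1\le j\le k$.*
2. *The singular values of $R_0$ lie in $[\alpha/\beta,1]$. For $0\le j<n$, those of $[v,R_0v,\dots,R_0^jv]$ lie between $1-\epsilon\sqrt{j+1}\,(\beta/\alpha)^j$ and $1$.*

*Proof.* Let $\mathcal H$ be the Hilbert space of real Laurent series $f=\sum_jf_jz^j$ with
$$\|f\|^2\equiv\sum_{j\ge0}f_j^2\beta^{2j}+\sum_{j<0}f_j^2\alpha^{2j}<\infty.$$
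Its elements are analytic in $\alpha<|z|<\beta$, and their values and derivatives at points of $(\alpha,\beta)$ are continuous functionals. Moreover, $\alpha\|f\|\le\|zf\|\le\beta\|f\|$.

Choose a polynomial $\chi$ of degree $n$, with all roots in $(\alpha,\beta)$, such that $\chi\psi$ is a polynomial. Let $\mathcal N$ consist of those $f\in\mathcal H$ that vanish at the roots of $\chi$, with multiplicities. This subspace is closed, has codimension $n$, and is invariant under multiplication by $z$ and by $1/z$.

Multiplication by $z$ therefore induces an operator $X$ on the $n$-dimensional Euclidean space $\mathcal H/\mathcal N$, with
$$\|X\|\le\beta,\qquad\|X^{-1}\|\le1/\alpha,\qquad\chi(X)=0.$$
In particular, all eigenvalues of $X$ are positive. Let $v$ be the class of the constant $1$, so that $\|v\|\le1$.

Let $\Lambda(f)$ be the sum of the residues of $f(z)(1-\psi(z))/z$ at the roots of $\chi$. This is a continuous real functional that vanishes on $\mathcal N$. For Laurent polynomials, the residue theorem gives

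$$\Lambda(f)=f_0-\operatorname*{mean}_{|z|=\beta}\,f\psi-\operatorname*{mean}_{|z|=\alpha}\,f(1-\psi). \tag{4.4}$$

On the outer circle, $\psi$ contains only powers $z^{-j}$ with $j>k$, so the first mean involves only the $f_j$ with $j>k$. On the inner circle, $1-\psi$ contains only positive powers, so the second mean involves only the $f_j$ with $j<0$. The Cauchy–Schwarz inequality and density imply

$$|\Lambda(f)-f_0|\le\epsilon\,\|f-f_0\|\qquad(f\in\mathcal H). \tag{4.5}$$

Hence $\|\Lambda\|\le\sqrt{1+\epsilon^2}$. Let $y$ represent $\Lambda$ on the quotient. By (4.4), $y^Tv=1$, and $y^TX^jv=0$ for $1\le j\le k$.

*Part 1.* Normalize $v$ and $y$ to unit vectors $\hat v$ and $\hat y$. Since $\|v\|\|y\|\le\sqrt{1+\epsilon^2}$, the angle $\vartheta$ between them is acute and satisfies $\tan\vartheta\le\epsilon$. If $\vartheta=0$, set $H=I$. Otherwise choose orthonormal coordinates in their plane such that
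$$\hat v=(\cos\tau,\sin\tau)^T,\qquad\hat y=(\sin\tau,\cos\tau)^T,\qquad\tau\equiv\pi/4-\vartheta/2.$$
Let $H$ equal $\operatorname{diag}(\tan\tau,\cot\tau)$ on this plane and the identity on its orthogonal complement. In both cases $H$ is positive definite, $H\hat v=\hat y$, and
$$\kappa(H)=(\tan\vartheta+\sec\vartheta)^2\le\big(\epsilon+\sqrt{1+\epsilon^2}\big)^2.$$

Set $R\equiv H^{1/2}XH^{-1/2}$ and $r_0\equiv H^{1/2}\hat v$. Then $\kappa(R)\le\kappa(H)\beta/\alpha$, and $r_0^TR^jr_0=\hat y^TX^j\hat v=0$ for $1\le j\le k$. In a real Schur basis, $R$ is upper triangular with positive diagonal.

*Part 2.* Let $R_0$ be $X/\beta$ in a real Schur basis. Identify the quotient with $\mathcal N^\perp$, and let $P$ be the orthogonal projector onto $\mathcal N$. The functions $u_i\equiv(z/\beta)^i$, $i\ge0$, are orthonormal, and $R_0^iv$ corresponds to $(I-P)u_i$. This gives the upper bound.

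If $f\in\mathcal N$, then $\Lambda(z^{-i}f)=0$. So (4.5) yields
$$|\langle f,u_i\rangle|=\beta^i|f_i|\le\epsilon\,(\beta/\alpha)^i\,\|f\|.$$
Thus $\|Pu_i\|\le\epsilon(\beta/\alpha)^i$, and bounding $[Pu_0,\dots,Pu_j]$ in the Frobenius norm gives the lower bound. $\square$

The simplest choice of $\psi$ already settles complete stagnation up to a constant.

**Corollary 4.4.** *Let $n\ge2$ and $R_s=R$. If GMRES stagnates for $n-1$ steps, then $\kappa(A)\ge n$. Conversely, there is a problem with $\kappa(A)\le27n$ on which it stagnates for $n-1$ steps.*

*Proof.* Suppose $r_{n-1}=r_0$, and scale so that $\|r_0\|=\|R^{-1}\|=1$. Then $y=r_0$ in (4.2), and $q=0$ in (4.3). Differentiating both expressions at $0$ gives
$$1\ge r_0^TR^{-1}r_0=\sum_i\lambda_i^{-1}\ge n/\kappa(A).$$

For the converse, apply Lemma 4.3 to $\psi(z)=(1-z)^{-n}$ with $\alpha=1/(4n)$ and $\beta=3$. On the inner circle, $|1-\psi|\le(1-\alpha)^{-n}-1\le1/3$. On the outer circle, $|\psi|\le1/4$. Hence $\epsilon\le5/12$ and $\kappa(R)\le12n\,(3/2)^2=27n$. Take $A=QR$ and $b=Qr_0$. $\square$

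### 4.3. A matching lower bound

We obtain asymptotically optimal rational functions from Definition 4.1 by duality. We use the minimax theorem [5] in the following form. If $F$ is continuous on a product of two compact metric spaces, then
$$\min_\mu\max_z\int F(z,\xi)\,d\mu(\xi)=\max_\omega\min_\xi\int F(z,\xi)\,d\omega(z),$$
where $\mu$ and $\omega$ range over probability measures.

**Lemma 4.5.** *Let $\kappa>1$ and $0<\eta<\varphi(\kappa)$. There are $c>0$ and $0<\alpha<\beta$, with $\beta/\alpha\le\kappa+\eta$, such that for all large $n$ some $\psi$ satisfies the assumptions of Lemma 4.3 with*
$$k\ge(\varphi(\kappa)-\eta)n,\qquad\epsilon\le e^{-cn}.$$

*Proof.* Abbreviate $\varphi=\varphi(\kappa)$. Choose, in this order, $t>1$, a rational $\theta$, and $\gamma$ such that
$$\kappa t^5\le\kappa+\eta,\qquad1-\varphi<\theta<1-\varphi+\frac\eta2,\qquad0<\gamma<\frac\eta4,\qquad(\kappa t^4)^\gamma<t^{1-\theta}.$$
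A small $\sigma>0$ is fixed at the end. Let $\Gamma$ be the union of the circles $|z|=1/t$ and $|z|=\kappa t$, and let $\mathcal Z\equiv\{|\zeta|\ge1/t\}\cup\{\infty\}$.

*Step 1: An inequality for potentials.* Every probability measure $\omega$ on $\Gamma$ satisfies

$$\min_{[1,\kappa]}U_\omega-\theta\,\sup_{\mathcal Z}U_\omega\le0. \tag{4.6}$$

To see this, let $S\equiv\sup_{\mathcal Z}U_\omega\ge U_\omega(\infty)=0$. The cases $S=0$ and $S=\infty$ are immediate, so assume $0<S<\infty$.

For $z\in\Gamma$ and $0<|w|<1/t$, moving $w$ radially out to $|w|=1/t$ decreases $|1-z/w|$. Hence $U_\omega\le S$ on all of $\mathbb C\setminus\{0\}$, and $1-U_\omega/S$ is admissible. Definition 4.1 gives $\min_{[1,\kappa]}U_\omega\le(1-\varphi)S\le\theta S$.

*Step 2: A rational function of small growth.* For $\delta>0$, define the continuous kernel
$$F_\delta(z;\zeta,\lambda)\equiv\theta\ln\big(|1-z/\zeta|+\delta\big)-\ln|1-z/\lambda|$$
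on $\Gamma\times(\mathcal Z\times[1,\kappa])$. Let $\Phi_\delta(\omega)\equiv\min_{\zeta,\lambda}\int F_\delta\,d\omega$.

Each $\Phi_\delta$ is weakly continuous. As $\delta\downarrow0$, it decreases to the left side of (4.6), by monotone convergence. The open sets $\{\Phi_\delta<\sigma\}$ are therefore nested and cover the weakly compact set of probability measures on $\Gamma$. So $\max_\omega\Phi_\delta<\sigma$ for some $\delta$.

The minimax theorem provides a probability measure $\mu$ on $\mathcal Z\times[1,\kappa]$ with $\max_{z\in\Gamma}\int F_\delta\,d\mu<\sigma$. By uniform continuity, we may take $\mu$ to be uniform on a finite list $(\zeta_i,\lambda_i)$, $1\le i\le J$, with repetitions allowed.

Write $\theta=p/q$ with positive integers $p$ and $q$. The function
$$g(z)\equiv\prod_{i=1}^J\frac{(1-z/\zeta_i)^p}{(1-z/\lambda_i)^q}$$
satisfies $|g|\le e^{\sigma qJ}$ on $\Gamma$. Set $n_0\equiv2qJ$ and
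$$\psi_1(z)\equiv\big(g(z)\,\overline{g(\bar z)}\big)^{\lfloor n/n_0\rfloor}.$$
This real rational function has the following properties:

- It has at most $n$ poles, all in $[1,\kappa]$.
- It has no zeros in $|z|<1/t$, and $\psi_1(0)=1$.
- It vanishes at infinity to order at least $(1-\theta)n-n_0$.
- It satisfies $|\psi_1|\le e^{\sigma n}$ on $\Gamma$, hence for $|z|\le1/t$ and for $|z|\ge\kappa t$.

*Step 3: Correction on the inner disk.* The function $\sigma n-\ln|\psi_1|$ is nonnegative and harmonic in $|z|<1/t$, with value $\sigma n$ at $0$. Harnack's inequality gives
$$|1/\psi_1(z)|\le e^{C\sigma n}\quad\text{for }|z|\le t^{-2},\qquad C\equiv\frac{t+1}{t-1}.$$
So the $j$th Taylor coefficient of $1/\psi_1$ has magnitude at most $e^{C\sigma n}t^{2j}$.

Let $P$ be the Taylor polynomial of $1/\psi_1$ through degree $\lfloor\gamma n\rfloor$. Set $\psi\equiv\psi_1P$, $\alpha\equiv t^{-3}$, and $\beta\equiv\kappa t^2$. Summing the Taylor remainder gives
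$$|1-\psi(z)|\le\frac t{t-1}\,e^{(C+1)\sigma n}\,t^{-\gamma n}\qquad(|z|=\alpha).$$
Applying the Schwarz lemma at infinity to $\psi_1$ gives
$$|\psi(z)|\le(n+1)\,t^{n_0}\,e^{(C+1)\sigma n}\left(\frac{(\kappa t^4)^\gamma}{t^{1-\theta}}\right)^n\qquad(|z|=\beta).$$

Fix $\sigma$ so small that both bounds decay exponentially in $n$. This is possible because $C$, $\gamma$ and $\theta$ do not depend on $\sigma$.

Finally, $\psi(0)=1$, and $\psi$ vanishes at infinity to order at least $(1-\theta-\gamma)n-n_0$. For large $n$, this exceeds $(\varphi-\eta)n+1$. $\square$

**Theorem 4.6.** *Let $\kappa>1$ and $0<\eta<\varphi(\kappa)$. For all large $n$ and all $m\ge n$, there are $A\in\mathbb R^{m\times n}$ with $\kappa(A)\le\kappa+\eta$, and $b\in\operatorname{range}(A)$, such that GMRES with $R_s=R$ stagnates for at least $(\varphi(\kappa)-\eta)n$ steps.*

*Proof.* Apply Lemma 4.5 with $\eta/2$, and then part 1 of Lemma 4.3. Since $\epsilon\to0$, we have $\kappa(R)\le\kappa+\eta$ for large $n$. Set $A=QR$ and $b=Qr_0$. $\square$

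Theorems 4.2 and 4.6 match. Fix a relative residual tolerance in $(0,1)$, and consider sequences of problems with $n\to\infty$ and $\limsup\kappa(A)\le\kappa$. Every such sequence needs at most $(\varphi(\kappa)+o(1))n$ iterations. Letting $\eta\to0$ slowly in Theorem 4.6 produces a sequence that needs $(\varphi(\kappa)-o(1))n$. On these same problems, the unpreconditioned normal equations need a bounded number of iterations.

### 4.4. The size of the stagnation fraction

**Theorem 4.7.** *Let $\delta\equiv\ln\kappa>0$. There is an absolute constant $C$ such that*

$$\frac{2\pi}{\delta}\,e^{-\pi^2/\delta}\le\varphi(\kappa)\le\frac C\delta\,e^{-\pi^2/\delta}, \tag{4.7}$$

*where the lower bound holds for all $\delta>0$ and the upper bound for $\delta\le1$. For $\kappa\ge27$,*

$$1-\frac4{\kappa-4\ln\kappa}\le\varphi(\kappa)\le1-\frac4\kappa. \tag{4.8}$$

*Proof.* For the upper bounds, it suffices to construct a nonnegative subharmonic $h$ on $|w|>1$ with $h(\infty)>0$, harmonic near $\infty$ and in $1<|w|<\kappa_1$ for some $\kappa_1>\kappa$. Then $h(tw)/h(\infty)$ is admissible for $t$ slightly larger than $1$, and

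$$\varphi(\kappa)\le\sup_{1<\lambda<\kappa_1}\frac{h(\lambda)}{h(\infty)}. \tag{4.9}$$

*Lower bound in (4.7).* Let $h$ be admissible. Its means over $|w|=1$ and $|w|=\kappa$ are at least $h(\infty)=1$. The Poisson formula for the strip $0<u<\delta$, applied to $h(e^{u+i\vartheta})$, gives
$$h(\sqrt\kappa)=\int_{-\infty}^\infty\frac{h(e^{i\vartheta})+h(\kappa e^{i\vartheta})}{2\delta\cosh(\pi\vartheta/\delta)}\,d\vartheta\ge\frac{2\pi}{\delta\cosh(\pi^2/\delta)}\ge\frac{2\pi}\delta e^{-\pi^2/\delta}.$$
The first inequality keeps only the range $|\vartheta|\le\pi$.

*Upper bound in (4.7).* Let $\delta<\delta_1<2$, and write $w=e^{u+i\vartheta}$. Remove the arc $\{u=\delta_1,\ |\vartheta|\le\pi-\delta_1\}$ from the exterior of the unit disk. In the remaining domain, let $h$ be the harmonic measure of the boundary arc $\{u=0,\ |\vartheta-\pi|<\delta_1\}$. Extended by zero on the removed arc, $h$ is continuous and subharmonic in $|w|>1$.

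In the rectangle $0<u<\delta_1$, $|\vartheta|<\pi-\delta_1$, the function $h$ is at most $1$, and it vanishes on the sides $u=0$ and $u=\delta_1$. In a half-strip of width $\delta_1$, the harmonic measure of the end at distance $x$ is at most $(4/\pi)e^{-\pi x/\delta_1}$. Comparison with two such half-strips gives
$$h(\lambda)\le(8/\pi)\,e^{\pi}\,e^{-\pi^2/\delta_1}\qquad(1<\lambda<e^{\delta_1}).$$

The square $0<u<2\delta_1$, $|\vartheta-\pi|<\delta_1$ lies in the domain, and $h=1$ on its side $u=0$. By comparison and scale invariance, $h\ge c_0$ on the segment $u=\delta_1$, $|\vartheta-\pi|\le\delta_1/2$, for an absolute $c_0>0$. Averaging over the circle $u=\delta_1$ yields $h(\infty)\ge c_0\delta_1/(2\pi)$. Apply (4.9) and let $\delta_1\downarrow\delta$.

*Lower bound in (4.8).* The exterior of the unit disk has the Green function
$$G(w,z)\equiv\ln\left|\frac{1-w\bar z}{w-z}\right|,\qquad G(\infty,z)=\ln|z|.$$
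An admissible $h$ has the Riesz decomposition $h=P-\int G(\cdot,z)\,d\mu(z)$ there. Here $P\ge0$ is harmonic, and the measure $\mu\ge0$ is supported in $|z|>\kappa$.

Define $\lambda$ by $\lambda+1=\kappa/2-2\ln\kappa$, and set $\tau\equiv(\lambda-1)/(\lambda+1)$. For $\kappa\ge27$ we have $\lambda+1\ge\kappa/4$, so $\lambda\in[1,\kappa]$ and $\tau\ge1-8/\kappa$. With $x\equiv4\ln\kappa/\kappa$ and $|z|\ge\kappa$,
$$e^{G(\lambda,z)}\le\frac{\lambda|z|-1}{|z|-\lambda}\le\frac{\lambda\kappa}{\kappa-\lambda}\le\kappa\,\frac{1-x}{1+x}\le\kappa e^{-2x}=\kappa^{1-8/\kappa}\le|z|^\tau.$$
Thus $G(\lambda,z)\le\tau G(\infty,z)$. Harnack's inequality gives $P(\lambda)\ge\tau P(\infty)$. Together these imply
$$h(\lambda)\ge\tau h(\infty)=1-\frac4{\kappa-4\ln\kappa}.$$

*Upper bound in (4.8).* Set $z_0\equiv\kappa+2$, $a\equiv2/(\kappa+6)$, and
$$h(w)\equiv\frac{|w|^2-1}{|w+1|^2}-a\,\min\{G(w,z_0),\,2\ln z_0\}.$$
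This function is subharmonic in $|w|>1$. The set where $G(\cdot,z_0)\ge2\ln z_0$ is bounded and lies in $|w|>\kappa+1$. On this set,
$$h\ge\frac\kappa{\kappa+2}-2a\ln z_0>0.$$
Elsewhere $h$ is harmonic, with nonnegative lower limits on the unit circle. Hence $h\ge0$, and $h(\infty)=1-a\ln z_0>0$.

Let $1<\lambda<\kappa+1$ and $x\equiv(z_0-\lambda)/(\lambda+1)$. We have $2-3a=a(z_0+1)$ and
$$\ln\frac{\lambda-1/z_0}{\lambda+1}\ge-\frac3{\lambda+1}.$$
It follows that
$$h(\infty)-h(\lambda)=\frac2{\lambda+1}+a\ln\frac{\lambda-1/z_0}{z_0-\lambda}\ge a\,(1+x-\ln x)\ge2a.$$
Now (4.9) gives
$$1-\varphi(\kappa)\ge\frac{2a}{1-a\ln z_0}=\frac4{\kappa+6-2\ln(\kappa+2)}\ge\frac4\kappa.\qquad\square$$

By Theorem 4.7, stagnation of linear length occurs for every $\kappa>1$, although the fraction is tiny near $\kappa=1$. For moderate condition numbers it covers almost the whole iteration. For instance, $0.95<\varphi(100)\le0.96$.

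## 5. Randomized Preconditioners in Lower Precision

We show that slow convergence persists under perturbations of the ideal preconditioner (Section 5.1), and apply this to the sketch from [4, 10] (Section 5.2).

### 5.1. A bound for inexact preconditioners

Only a leading block of the preconditioner has to be accurate.

**Theorem 5.1.** *For each $\kappa>1$ there are $c>0$ and $N_0$ with the following property. Let $N_0\le N\le n$. There are an upper triangular $R$ with positive diagonal and singular values in $[1/\kappa,1]$, and a vector $x_*\ne0$, such that the following holds for every $Q$ with $n$ orthonormal columns, $A=QR$, and $b=Ax_*$.*

*If $R_s$ is nonsingular and upper triangular, and the leading $N\times N$ block $W_1$ of $W=RR_s^{-1}$ satisfies $\|W_1-I\|\le1/N$, then*
$$\|x-x_*\|\ge\tfrac12\|x_*\|\qquad\text{for all }x\in\mathcal K_k,\quad k\le cN.$$

*Proof.* Apply Lemma 4.5 in dimension $N$, with $(1+\kappa)/2$ in place of $\kappa$ and with small $\eta$. This gives $\beta/\alpha\le\kappa$ and $\epsilon\le e^{-c_1N}$ for some $c_1>0$.

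Choose $c\le1/6$ with $\kappa^c<e^{c_1}$. It suffices to treat $k=\lfloor cN\rfloor$. For large $N$, part 2 of Lemma 4.3 provides $R_0$ and $v$ such that the singular values of
$$K_0\equiv[v,R_0v,\dots,R_0^kv]$$
lie in $[3/4,1]$. Set $R\equiv\operatorname{diag}(R_0,I_{n-N})$ and $x_*\equiv(v^T,0)^T$.

The matrix $M=W^TR$ is block lower triangular. Its leading block is
$$M_1=W_1^TR_0=R_0+\Delta,\qquad\|\Delta\|\le1/N.$$
Let $K_1\equiv[v,M_1v,\dots,M_1^kv]$, and let $Z$ be the upper shift matrix of order $k+1$. Telescoping $M_1^j-R_0^j$ gives
$$K_1-K_0=\sum_{i=0}^{k-1}M_1^i\,\Delta\,K_0Z^{i+1}.$$
Hence $\|K_1-K_0\|\le(1+1/N)^k-1\le e^{1/6}-1<1/4$, and $\sigma_{\min}(K_1)\ge1/2$.

For the polynomial $p$ in (1.3), the first $N$ components of $x_*-x$ are $p(M_1)v$. This vector is $K_1$ times the coefficient vector of $p$, which has norm at least $|p(0)|=1$. Therefore $\|x-x_*\|\ge1/2\ge\|x_*\|/2$. $\square$

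### 5.2. A subsampled trigonometric transform

We use the real form of the sketch from [10],
$$\Omega\equiv\sqrt{m/d}\;SFD\in\mathbb R^{d\times m}.$$
Here $F$ is orthogonal with entries of magnitude at most $\sqrt{2/m}$, such as the discrete cosine transform. The diagonal matrix $D$ contains random signs, and $S$ samples $d$ rows independently and uniformly. The scalar factor has no effect on the Krylov spaces.

When $\Omega A$ has rank $n$, let $R_s$ be its QR factor with positive diagonal. As in [4], an additive perturbation $E_s$ models the lower precision.

We need the following matrix Chernoff bound [19, Theorem 1.1]. If $X_i$ are independent positive semidefinite matrices of order $N$, with $\|X_i\|\le B$ and $\sum_i\mathbb EX_i=I$, then

$$\Pr\Big[\big\|\textstyle\sum_iX_i-I\big\|>\xi\Big]\le2Ne^{-\xi^2/(3B)}\qquad(0<\xi<1). \tag{5.1}$$

**Corollary 5.2.** *For each $\kappa>1$ there is $c>0$ with the following property. Let $m\ge n$, $d\ge\max\{n,2\}$, and $\epsilon_s>0$. There is a fixed problem with $\kappa(A)\le\kappa$ and $b=Ax_*\ne0$ for which the following holds with probability at least $1-1/d$.*

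*Whenever $\Omega A$ has rank $n$, $E_s$ is upper triangular with $\|E_s\|\le\epsilon_s\|A\|$, and $R_s+E_s$ is nonsingular, the HPNE with preconditioner $R_s+E_s$ satisfy*
$$\|x-x_*\|\ge\tfrac12\|x_*\|\qquad\text{for all }x\in\mathcal K_k,\quad k\le c\,\min\Big\{n,\ \frac{d^{1/3}}{\ln d},\ \frac1{\epsilon_s}\Big\}.$$

*Proof.* Let $\nu$ be the displayed minimum, and let $N\equiv\lfloor c_1\nu\rfloor$ for a small constant $c_1=c_1(\kappa)$. We may assume that $N$ is large, since otherwise a sufficiently small $c$ forces $k=0$.

Take the problem from Theorem 5.1, with any $Q$ whose first $N$ columns $Q_1$ are coordinate vectors. Set
$$\xi\equiv\sqrt{18N\ln d/d},\qquad L\equiv\lceil\log_2N\rceil+1.$$
Then $L\le\min\{N,\ln d\}$, and for small enough $c_1$,

$$L\xi\le\frac1{8N},\qquad\kappa\epsilon_s\le\frac1{4N}. \tag{5.2}$$

Conditional on $D$, the matrix $(\Omega Q_1)^T\Omega Q_1$ is a sum as in (5.1), with $B=2N/d$. Except with probability at most $2Nd^{-3}\le1/d$, it equals $I+E$ with $\|E\|\le\xi$. Assume that this event occurs.

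We next bound the upper triangular Cholesky factor $I+Y$ of $I+E$. Let $\mathcal T$ keep the strict upper triangle of a matrix and half of its diagonal. By repeated bisection, the strict upper triangle of $X$ is a sum of $\lceil\log_2N\rceil$ matrices, each consisting of submatrices of $X$ in disjoint rows and columns. Hence $\|\mathcal T(X)\|\le L\|X\|$.

From $Y=\mathcal T(E-Y^TY)$ we obtain
$$\|Y\|\le L\,(\xi+\|Y\|^2).$$
By (5.2), $4L^2\xi<1$, so this inequality rules out $\|Y\|=2L\xi$. The same holds along the path $I+tE$, $0\le t\le1$, on which the Cholesky factor is continuous and starts at $I$. Therefore
$$\|Y\|<2L\xi\le\frac1{4N}.$$

The leading block of $R_s$ is $(I+Y)R_0$. If $E_1$ is the leading block of $E_s$, then the leading block $W_1$ of $R(R_s+E_s)^{-1}$ satisfies
$$W_1^{-1}=I+Y+E_1R_0^{-1}.$$
By (5.2), $\|W_1^{-1}-I\|\le1/(2N)$. Hence $\|W_1-I\|\le1/N$, and Theorem 5.1 applies. $\square$

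For the sampling amount $d=3n$ used in [4], and $\epsilon_s\le n^{-1/3}$, Corollary 5.2 gives $\Omega(n^{1/3}/\ln n)$ iterations. The last $n-N$ columns of $Q$ are arbitrary, so the bound does not rely on the sketch being poor. Unlike the bound for the ideal preconditioner, it is not known to be sharp, and we leave open whether $d=3n$ can force a linear number of iterations.

These obstructions disappear when $R_s$ is applied on both sides. By Lemma 1.1, the number of iterations for $A_p^TA_py=A_p^Tb$ is bounded in terms of $\kappa(A_p)$ and the tolerance alone.
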